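# Exact Small-Signal $\mathcal L_2$-gain Analysis for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L_2$-gain of a stable linear system is the peak of its frequency response. For a nonlinear system, storage functions bound the gain from above and periodic inputs bound it from below. This paper closes the gap for small signals. Suppose the singular value plot of the linearization has one simple, nondegenerate highest peak. Then, for every sufficiently small amplitude bound $r$, the nonlinear gain *equals* the largest steady-state gain over periodic inputs with period near that of the peak. This holds in any state dimension and for every $\mathcal C^2$ nonlinearity, and the condition on the peak is necessary. The exact gain is characterized by a one-parameter family of strongly convex optimization problems, with no triangulation of the state space. The leading nonlinear correction to the gain is found in closed form. For a pendulum, the next correction has the fractional order $r^{10/3}$.

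## I. INTRODUCTION

The $\mathcal L_2$-gain measures how much a system can amplify the energy of its input, and through the Small Gain Theorem [1] it provides a robustness margin. For a nonlinear system, it depends on how large the input may be. The quantity of interest is then the small-signal gain $\gamma(r)$ over inputs of amplitude at most $r$.

Upper bounds on $\gamma(r)$ come from storage functions [2] that satisfy a Hamilton-Jacobi inequality. Van der Schaft [3] showed that every level strictly above the gain $\gamma_0$ of the linearization can be certified locally. This identifies the limit of $\gamma(r)$ as $r\to0$, but not its value at any $r>0$. Lavaei and Bridgeman [4] searched for continuous piecewise affine (CPA) storage functions on a triangulation, and Strong, Lavaei, and Bridgeman [5] made that search convex. It was later shown to succeed under a strict dissipativity assumption [6]. These methods return upper bounds, and their triangulations grow exponentially with the state dimension.

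Lower bounds come from periodic inputs, which underlie nonlinear frequency responses and Bode diagrams [7]–[10]. There, the gain at a given period is shown to be at most the $\mathcal L_2$-gain [10, Lemma 3]. The reverse inequality asks for a periodic input that is optimal among all inputs. Results of that kind are known for planar systems [11], [12] and for second-order scalar variational problems [13], where the topology of the plane is available. In higher dimensions, the classical theory compares periodic with steady operation [14], [15], or approximates the optimum with unrestricted periods [16].

This paper proves the reverse inequality for small signals in every dimension. If the linearization has a regular peak (Definition 2) at frequency $2\pi/T_0$, then for all small $r$,

$$\gamma(r)=\sup\Big\{\frac{\|y\|_{\rm RMS}}{\|u\|_{\rm RMS}}:\ u\ne0 \text{ admissible and periodic, with period in } [\tfrac12T_0,\tfrac32T_0]\Big\},$$

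where $y$ is the steady-state output (Theorem 2). The proof also gives an exact convex test for the gain. If the peak is at frequency zero, constant inputs suffice (Theorem 3). Conversely, every transfer matrix without a regular peak is the linearization of a cubic system for which no bounded range of periods suffices (Theorem 4). Finally, a single coefficient, when nonzero, decides whether $\gamma(r)=\gamma_0$ for small $r$, which is the critical level not covered by [3] (Theorem 5).

## II. PRELIMINARIES

The Euclidean norm is $|\cdot|$. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\infty$ is the supremum norm. Real quadratic forms are extended to complex vectors as Hermitian forms.

The letter $c$ denotes a positive constant that may change between lines. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ depend only on the system and the input set. Two small parameters, $\eta$ and $\theta$, appear below. First $\eta$ is fixed, then $\theta$, and then $r$ is taken small in terms of both.

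### A. $\mathcal L_2$ Stability Analysis

Consider

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u(t)\in r\,\mathcal U,\tag{1}$$

where $\mathcal U\subset\mathbb R^m$ is compact and convex with $0$ in its interior. Assume that $f,g,h\in\mathcal C^2$ near the origin, $f(0)=0$, $h(0)=0$, and $A=Df(0)$ is Hurwitz. Let $B=g(0)$, $C=Dh(0)$, and $G(i\omega)=C(i\omega-A)^{-1}B$, and assume $G\not\equiv0$. Let $\Lambda(\omega)$ be the largest eigenvalue of $G(i\omega)^*G(i\omega)$, and let $\gamma_0^2=\max\Lambda$.

**Definition 1** (*Small-signal gain*). The gain $\gamma(r)$ is the smallest $\gamma\geq0$ such that $\int_0^t|y|^2\le\gamma^2\int_0^t|u|^2$ for $x(0)=0$, all $t\ge0$, and all measurable $u$ with values in $r\,\mathcal U$.

**Definition 2** (*Regular peak*). $G$ has a regular peak at $\omega_0\ge0$ if $\omega_0$ is the only maximizer of $\Lambda$ on $[0,\infty)$, the eigenvalue $\Lambda(\omega_0)$ is simple, and $\Lambda''(\omega_0)<0$.

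This condition excludes only exact ties and flat peaks. It persists under small changes of $(A,B,C)$.

**Lemma 1** (*Strict Kalman-Yakubovich-Popov lemma* [17]). Let $\bar A$ be Hurwitz and let $\Theta(x,u)$ be a real quadratic form. Suppose $\Theta((i\omega-\bar A)^{-1}\bar Bu,u)>0$ for all complex $u\neq0$ and all $\omega\in\mathbb R\cup\{\infty\}$. Then $\Theta-2x^\top\bar P(\bar Ax+\bar Bu)$ is positive definite for some real symmetric $\bar P$. Controllability is not required.

### B. Periodic Responses

Replacing $(x,u,y)$ by $(rx,ru,ry)$ changes no gain. With $w=(x,u)$, it turns (1) into

$$\dot x=\varphi(w):=r^{-1}f(rx)+g(rx)u,\qquad y=r^{-1}h(rx),\qquad u\in\mathcal U.\tag{2}$$

These variables are used up to and including Theorem 3. Let $M=[A\ \ B]$, and let $S\succ0$ solve $A^\top S+SA=-\mathbf I$. Fix a sublevel set $\mathcal X$ of $x^\top Sx$ so large that $Mw$ points strictly inward on its boundary for all $u\in\mathcal U$.

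Call a function on $\mathcal X\times\mathcal U$ *small* if it vanishes at $0$ with its first derivatives and its second derivatives are $O(r)$. The functions $\varphi-Mw$ and $y-Cx$ are small, and both are $O(r|x||w|)$. Hence, for small $r$, the set $\mathcal X$ is invariant and the flow contracts the $S$-norm on it. Each periodic input therefore has a unique response of the same period in $\mathcal X$. It lies in the interior and attracts all other responses.

**Definition 3** (*Arcs and cycles*). An arc is a pair $(w,T)$ with $w:[0,1]\to\mathcal X\times\mathcal U$ and $x'=T\varphi(w)$. It is a cycle if $x(1)=x(0)$, in which case it is determined by $(u,T)$. For a set of periods $I$, $\Gamma(r,I)$ is the supremum of $\|y\|/\|u\|$ over cycles with $u\ne0$ and $T\in I$. The same supremum over equilibria is $\Gamma_{\rm eq}(r)$.

Since periodic responses attract, $\Gamma(r,I)\le\gamma(r)$ and $\Gamma_{\rm eq}(r)\le\gamma(r)$.

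Let $T$ range over a compact subset of $(0,\infty)$, and let $\mathcal A(s)$ be $A+O(r)$ or $-A^\top+O(r)$. Because $1$ is not an eigenvalue of $e^{TA}$, the problem $\xi'=T\mathcal A\xi+b$, $\xi(0)-\xi(1)=j$ has exactly one solution, and

$$\|\xi\|_\infty=O(\|b\|+|j|).\tag{3}$$

It follows that the state of a cycle is Lipschitz in $(u,T)$, satisfies $\|x\|_\infty=O(\|u\|)$, and differs from the periodic response of the linearization by $O(r\|u\|^2)$. Writing $Gu$ for the linear periodic output,

$$\|y\|=\|Gu\|+O(r\|u\|^2).\tag{4}$$

## III. MAIN RESULTS

At the level $\gamma_0$, the linearization dissipates energy except along one family of sinusoids. Up to phase, this family has a single parameter, its amplitude. Penalizing deviations from a prescribed amplitude and phase makes the nonlinear periodic problem convex, in the spirit of proximal convexification [18]. Because only one parameter is involved, the multipliers of these convex problems can be integrated into a storage function.

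Except in Theorem 4, $G$ has a regular peak at $\omega_0$. Let $v_0$ be a corresponding eigenvector, real if $\omega_0=0$. If $\omega_0>0$, scale $v_0$ so that the ellipse $\{\operatorname{Re}(e^{it}v_0):t\in\mathbb R\}$ lies in $\mathcal U$ and touches its boundary, and set $T_0=2\pi/\omega_0$ and $I=[\frac12T_0,\frac32T_0]$. Define

$$\xi_0=(i\omega_0-A)^{-1}Bv_0,\qquad k_0=(\xi_0,v_0),\qquad p_0=(-i\omega_0-A^\top)^{-1}C^\top C\xi_0,$$

so that

$$Mk_0=i\omega_0\xi_0,\qquad C^\top C\xi_0+(A^\top+i\omega_0)p_0=0,\qquad B^\top p_0=\gamma_0^2v_0.\tag{5}$$

Let $\Pi(w)=\gamma_0^2|u|^2-|Cx|^2$ and $\delta=r^{1/4}$. Let $\mathbb K=\mathbb C$ if $\omega_0>0$ and $\mathbb K=\mathbb R$ otherwise.

### A. Storage Function Error Bounds

The first lemma gives a quadratic storage function at the critical level whose dissipation vanishes only where it must.

**Lemma 2.** There is a real-linear map $z:\mathbb R^n\to\mathbb K$ with $z(\operatorname{Re}(\mu\xi_0))=\mu$ for all $\mu\in\mathbb K$. Fix one, and write

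$$x^\perp=x-\operatorname{Re}(z(x)\xi_0),\qquad w^\perp=w-\operatorname{Re}(z(x)k_0).$$

There is a symmetric $P$ such that $Q(w)=\Pi(w)-2x^\top PMw$ satisfies $c|w^\perp|^2\le Q(w)=O(|w^\perp|^2)$. Moreover,

$$|\nabla Q(w)|+|z(Mw)-i\omega_0z(x)|+|(Mw)^\perp|=O(|w^\perp|).\tag{6}$$

*Proof.* Since $C\xi_0\ne0$, also $\xi_0\ne0$. If $\omega_0>0$, the real and imaginary parts of $\xi_0$ are independent. Otherwise, a change of phase makes $\xi_0$ real. Then $B\operatorname{Im}v_0=\omega_0\xi_0\neq0$ and $G(0)\operatorname{Re}v_0=C\xi_0$, which gives $\Lambda(0)>\gamma_0^2$. Thus $z$ exists.

The derivative of $|G(i\omega)v_0|^2$ at its maximizer $\omega_0$ is $2\operatorname{Im}(p_0^*\xi_0)$, so $p_0^*\xi_0$ is real. This is the compatibility condition for a real symmetric $P_1$ with $P_1\xi_0=p_0$. By (5), $k_0$ is in the kernel of $Q_1=\Pi-2x^\top P_1Mw$.

Choose a real $K$ with $K\xi_0=v_0$, and let $\mathcal E=\{\operatorname{Re}(\mu\xi_0):\mu\in\mathbb K\}$. Then $Q_1$ depends only on $\bar x=x \bmod\mathcal E$ and $\tilde u=u-Kx$. Since $A+BK$ preserves $\mathcal E$, the linear dynamics induce $\dot{\bar x}=\bar A\bar x+\bar B\tilde u$. This pair is stabilizable, because a left eigenvector of $\bar A$ that annihilates $\bar B$ lifts to a left eigenvector of $A$. After adding a feedback of $\bar x$ to $K$, the matrix $\bar A$ is Hurwitz.

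To check the hypothesis of Lemma 1, fix $\tilde u\ne0$. For $\omega\ne\pm\omega_0$, let $x=(i\omega-A-BK)^{-1}B\tilde u$ and $u=\tilde u+Kx$. Then $Mw=i\omega x$ and $u\neq0$, so

$$Q_1(w)=\gamma_0^2|u|^2-|G(i\omega)u|^2>0.$$

Near $\omega_0$ there is a smooth top eigenvector $v(\omega)$, and regularity gives

$$Q_1(w)\ge c\big(|\omega-\omega_0|^2|u|^2+\operatorname{dist}(u,\mathbb Cv(\omega))^2\big)\ge c\operatorname{dist}(w,\mathbb Ck_0)^2\ge c|\tilde u|^2 .$$

As $\bar x=(i\omega-\bar A)^{-1}\bar B\tilde u$ is continuous in $\omega$, positivity extends to $\omega_0$, and by conjugation to $-\omega_0$. At $\omega=\infty$ the value is $\gamma_0^2|\tilde u|^2$.

Lemma 1 now corrects $P_1$ so that $Q$ is positive definite in $(\bar x,\tilde u)$. The maps $w\mapsto(\bar x,\tilde u)$ and $w\mapsto w^\perp$ have the same kernel, which proves the bounds on $Q$. The three linear maps in (6) vanish on that kernel. ∎

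By (4), there is a constant $\beta$ such that $\Gamma(r,I)^2$, or $\Gamma_{\rm eq}(r)^2$ if $\omega_0=0$, lies in $[\gamma_0^2,\gamma_0^2+\beta r]$. From now on $\alpha$ is any number in this interval, and all estimates are uniform in $\alpha$. Define

$$F(w)=\alpha|u|^2-|y|^2-2x^\top P\varphi(w).$$

Then $F-Q$ is small.

**Lemma 3.** Let $\omega_0>0$. For an arc with $T\in[\frac12T_0,2T_0]$, put $z_0=z(x(0))$ and $q=\|w^\perp\|+r|z_0|$. Then

$$\|x^\perp\|_\infty+\|z(x)-e^{i\omega_0Ts}z_0\|_\infty=O(q),\qquad \|x\|_\infty+\|w\|=O(|z_0|+\|w^\perp\|).$$

For a cycle with $T\in I$,

$$|z_0||T-T_0|+\|w-\operatorname{Re}(z_0e^{2\pi is}k_0)\|=O(q).\tag{7}$$

The same holds for the linearization, with $r=0$ and arbitrary $L^2$ inputs.

*Proof.* By (6), both $z(x)'-i\omega_0Tz(x)$ and $(x^\perp)'$ are $O(|w^\perp|+r|w|)$. Integrate the first, and use $\|x^\perp\|_\infty\le\|x^\perp\|+\|(x^\perp)'\|$. This proves the first bound with $\|w^\perp\|+r\|w\|$ in place of $q$. The second bound follows by absorbing $r\|w\|$, and it yields the first as stated. For a cycle, $|z_0||e^{i\omega_0T}-1|=O(q)$ with $\omega_0T\in[\pi,3\pi]$, which gives (7). ∎

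The next lemma joins a one-parameter family of affine functions into a single function.

**Lemma 4.** Let $J\ni0$ be a real interval, and let $\lambda,\chi:J\to\mathbb R^n$ vanish at $0$ and have Lipschitz constants $O(\delta)$. Put $X(\tau)=\tau\operatorname{Re}\xi_0+\chi(\tau)$. For $x$ with $\tau=z(x)\in J$, define

$$V(x)=\lambda(\tau)^\top(x-X(\tau))+\int_0^\tau\lambda^\top dX .$$

Then $V(x)=O(\delta|x|^2)$. If also $z(x_+)\in J$, then

$$V(x_+)-V(x)=\lambda(\tau)^\top(x_+-x)+O(\delta)\,|x_+-x|\big(|x_+-x|+|x^\perp-\chi(\tau)|\big).\tag{8}$$

*Proof.* The first claim follows from $\lambda(\tau)=O(\delta|\tau|)$. With $\tau_+=z(x_+)$, the error in (8) is exactly

$$(\lambda(\tau_+)-\lambda(\tau))^\top(x_+-X(\tau_+))+\int_\tau^{\tau_+}(\lambda-\lambda(\tau))^\top dX.$$

Now use $|\tau_+-\tau|=O(|x_+-x|)$ and $x-X(\tau)=x^\perp-\chi(\tau)$. ∎

### B. Convex Optimization over Cycles

In this subsection $\omega_0>0$. Let $w^0=(x^0,u^0)=\operatorname{Re}(e^{2\pi is}k_0)$ and $\mathcal V=\{\operatorname{Re}(\mu e^{2\pi is}v_0):\mu\in\mathbb C\}$. For $\tau\in(0,2]$ and any arc, define

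$$\Phi_\tau(w,T)=T\int_0^1F(w)\,ds+\delta^2|z(x(0))-\tau|^2 .$$

An arc is *$\tau$-close* if $T\in I$ and $\|w-\tau w^0\|\le\eta\tau$. A cycle is *$\tau$-tight* if it is $\tau$-close and $\|w^\perp\|+\tau|T-T_0|\le\eta\delta\tau$.

Let $H(w,p)=F(w)-p^\top\varphi(w)$. The *adjoint* of a cycle $(\bar w,\bar T)$ is the solution of

$$p'=\bar T\,\nabla_xH(\bar w,p),\qquad p(0)-p(1)=\delta^2\,\nabla_x|z(x)-\tau|^2\big|_{x=\bar x(0)}.\tag{9}$$

It exists and is unique by Section II-B. For a $\tau$-tight cycle, (3) and (6) give

$$\|p\|_\infty+\|\nabla_wH(\bar w,p)\|=O(\|\bar w^\perp\|+\delta^2\tau)=O(\eta\delta\tau).\tag{10}$$

**Lemma 5.** Let $\eta$ be small enough. Let $(\bar w,\bar T)$ be a $\tau$-tight cycle with adjoint $p$, and let $(w,T)$ be a $\tau$-close arc for which $z(x(1)-x(0))$ is real. Put $\Delta w=w-\bar w$, $\Delta T=T-\bar T$, and

$$D=\|\Delta w^\perp\|^2+\delta^2|z(\Delta x(0))|^2 .$$

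Then

$$|x(1)-x(0)|+|\Delta x^\perp(0)|+\tau|\Delta T|+\delta\|\Delta w\|=O(\sqrt D),\tag{11}$$

$$\Phi_\tau(w,T)=\Phi_\tau(\bar w,\bar T)+p(1)^\top(x(1)-x(0))+\ell(\Delta u,\Delta T)+R,\tag{12}$$

where $cD\le R=O(D)$ and $\ell=\bar T\int\nabla_uH(\bar w,p)^\top\Delta u+\Delta T\int H(\bar w,p)$.

The arc $w$ need not close up. This is what later allows cycles to control nonperiodic trajectories.

*Proof.* Let $q=\|\Delta w^\perp\|+\eta(\delta\|\Delta w\|+\tau|\Delta T|)$. By tightness and closeness,

$$\Delta x'=\bar T(\varphi(w)-\varphi(\bar w))+\Delta T\varphi(w)=T_0M\Delta w+\tau\Delta T\,Mw^0+O(q)$$

in $L^2$. Since $(Mw^0)^\perp=0$, (6) gives $\|\Delta x^\perp\|_\infty=O(q)$, as in Lemma 3. For $\zeta=z(\Delta x)$, it gives $\zeta'=2\pi i\zeta+i\omega_0\tau\Delta Te^{2\pi is}+O(q)$ in $L^2$. Hence, uniformly in $s$,

$$\zeta(s)=e^{2\pi is}\big(\zeta(0)+i\omega_0\tau\Delta T\,s\big)+O(q).$$

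The number $\zeta(1)-\zeta(0)=z(x(1)-x(0))$ is real. Taking imaginary and real parts at $s=1$ shows that $\tau|\Delta T|$ and $|\zeta(1)-\zeta(0)|$ are $O(q)$. Thus $\|\Delta w\|=O(|\zeta(0)|+q)$, and

$$q\le\|\Delta w^\perp\|+O(\eta)(\delta|\zeta(0)|+q).$$

For small $\eta$ this yields $q=O(\sqrt D)$, and (11) follows.

On any arc, $T\int F=T\int H(w,p)+\int p^\top x'$. Subtract this identity for the two arcs, integrate $\int p^\top\Delta x'$ by parts, and use (9). The result is (12) with

$$\begin{aligned}R={}&T\!\int\!\big[H(w,p)-H(\bar w,p)-\nabla_wH(\bar w,p)^\top\Delta w\big]+\delta^2|\zeta(0)|^2\\&+\Delta T\!\int\!\nabla_wH(\bar w,p)^\top\Delta w .\end{aligned}$$

The bracket equals $Q(\Delta w)+O(r)|\Delta w|^2$, and $r\|\Delta w\|^2=O(\delta^2D)$ by (11). The last term is $O(\eta D)$ by (10) and (11). Lemma 2 now gives both bounds on $R$. ∎

**Theorem 1.** Let $\eta$ and then $r$ be small enough, and let $\bar\tau=1+\eta^3$. For $\tau\in(0,\bar\tau]$, consider the optimization problem

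$$\begin{aligned}W(\tau)=\min_{u,T}\quad&T\big(\alpha\|u\|^2-\|y\|^2\big)+\delta^2|z(x(0))-\tau|^2\\ \text{s.t.}\quad&u(s)\in\mathcal U,\qquad\|u-\tau u^0\|\le\eta^2\tau,\\&\operatorname{dist}(u,\mathcal V)+\tau|T-T_0|\le\eta^2\delta\tau,\end{aligned}\tag{13}$$

where $x$ and $y$ belong to the cycle determined by $(u,T)$.

1. Problem (13) is strongly convex. Its minimizer $(w_\tau,T_\tau)$ is $\tau$-tight and minimizes $\Phi_\tau$ among all cycles with $T\in I$.
2. At this minimizer, $\ell(u-u_\tau,T-T_\tau)\ge0$ for all $\mathcal U$-valued $u$ and all $T\in I$.
3. Let $p_\tau$ be its adjoint. The functions $\lambda(\tau)=p_\tau(1)$ and $\chi(\tau)=x_\tau^\perp(0)$, set to zero at $\tau=0$, have Lipschitz constants $O(\delta)$ on $[0,\bar\tau]$.

*Proof.* On cycles the objective equals $\Phi_\tau$. The feasible set is closed, bounded, and convex in $L^2\times\mathbb R$.

For feasible $(u,T)$, let $\operatorname{Re}(\mu e^{2\pi is}v_0)$ be the point of $\mathcal V$ nearest to $u$. Then $|\mu-\tau|=O(\eta^2\tau)$, and (3) gives $\|w-\operatorname{Re}(\mu e^{2\pi is}k_0)\|=O(\eta^2\delta\tau)$. So every feasible cycle is $\tau$-tight, with $O(\eta^2)$ in place of $\eta$.

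Between two cycles, $D=O(\|\Delta u\|^2+|\Delta T|^2)$, so (12) identifies $\ell$ as the derivative of $\Phi_\tau$. By (11), $R\ge c(\delta^2\|\Delta u\|^2+\tau^2|\Delta T|^2)$, which is strong convexity. The point $(\min(\tau,1)u^0,T_0)$ is feasible, so a unique minimizer exists.

The state of that feasible point is $\min(\tau,1)x^0+O(r\tau)$, so its cost is at most $2\eta^6\delta^2\tau^2$. Consider any cycle with $T\in I$ and no larger cost. From

$$\Phi_\tau\ge c\|w^\perp\|^2-O(r)\|w\|^2+\delta^2|z_0-\tau|^2$$

and Lemma 3, it satisfies $\|w^\perp\|+\delta|z_0-\tau|=O(\eta^3\delta\tau)$. By (7) it is feasible. This proves claim 1. Claim 2 is the first-order condition on the convex set of all admissible $(u,T)$.

For claim 3, let $\tau'=\tau+\Delta\tau\in(0,\bar\tau]$ with $|\Delta\tau|\le\eta^2\tau$. Each of the two minimizers is close for the other's parameter. Apply (12) in both directions, use claim 2, and add. Only the penalty terms survive, and

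$$cD\le2\delta^2\Delta\tau\operatorname{Re}z(x_{\tau'}(0)-x_\tau(0))\le2\delta|\Delta\tau|\sqrt D .$$

So $\sqrt D=O(\delta|\Delta\tau|)$, and (11) bounds the change in $\chi$.

By (9) and (6), $p_{\tau'}-p_\tau$ solves a problem of the type in (3). Its forcing is $O(\|\Delta w^\perp\|+r\|\Delta w\|+\tau|\Delta T|)$ and its jump is $O(\delta\sqrt D+\delta^2|\Delta\tau|)$. Both are $O(\delta|\Delta\tau|)$. These local bounds give the Lipschitz bounds on $(0,\bar\tau]$. They extend to $0$ because $\lambda$ and $\chi$ are $O(\tau)$. ∎

### C. $\mathcal L_2$-gain Analysis

Theorem 2 treats a resonant peak and Theorem 3 treats a peak at frequency zero. Theorem 4 shows that there are no further cases.

**Theorem 2.** Suppose $G$ has a regular peak at $\omega_0>0$. There is $r_0>0$ such that the following hold for all $0<r<r_0$.

1. $\gamma(r)=\Gamma(r,I)$. If $\gamma(r)>\gamma_0$, some cycle attains this value.
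2. For $\alpha\in[\gamma_0^2,\gamma_0^2+\beta r]$, one has $\gamma(r)^2\le\alpha$ if and only if $W(\tau)\ge0$ for all $\tau\in(0,\bar\tau]$.
3. With $\alpha=\gamma(r)^2$, every trajectory starting in $\mathcal X$ satisfies, uniformly in $t$,

$$\int_0^t|y|^2\le\alpha\int_0^t|u|^2+O(|x(0)|^2).\tag{14}$$

The proof cuts an arbitrary trajectory into pieces. A piece far from sinusoidal dissipates enough to absorb all nonlinear terms. A nearly sinusoidal piece is compared with a minimizer of (13).

*Proof.* Suppose $W\ge0$ on $(0,\bar\tau]$. The main task is to derive (14).

Let $\Sigma=\{x\in\mathcal X:z(x)\in(0,\bar\tau]\}$, and construct $V$ from Theorem 1 and Lemma 4. Set $\Psi=V$ on $\Sigma$ and $\Psi(x)=\sqrt\delta|x|^2$ elsewhere, so that $|\Psi(x)|\le\sqrt\delta|x|^2$. The claim is that, for every trajectory in $\mathcal X$ and every $t$, there is $T\in[\frac12T_0,2T_0]$ with

$$\int_t^{t+T}F\ge\Psi(x(t+T))-\Psi(x(t)).\tag{15}$$

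Regard the window $[t,t+2T_0]$ as an arc $w$, and put $x_0=x(t)$ and $z_0=z(x_0)$.

*Case 1: $\|w^\perp\|\ge\theta|x_0|$.* Take $T=2T_0$. By Lemma 3, $\|x\|_\infty+\|w\|=O(\|w^\perp\|/\theta)$. The left side of (15) is at least $(c-O(r/\theta^2))\|w^\perp\|^2$, and the right side is $O(\sqrt\delta/\theta^2)\|w^\perp\|^2$. So (15) holds for small $r$.

*Case 2: $\|w^\perp\|<\theta|x_0|$.* Lemma 3 gives $|x_0^\perp|=O(\theta|x_0|)$. Thus $z_0\ne0$, $|x_0|=O(|z_0|)$, and

$$z(x(t+t'))=e^{i\omega_0t'}z_0\,(1+O(\theta)),\qquad0\le t'\le2T_0.\tag{16}$$

The input is within $O(\theta)$ of $\operatorname{Re}(z_0e^{i\omega_0t'}v_0)$ in $L^2$. The distance from this sinusoid to the $\mathcal U$-valued functions is a nondecreasing function of $|z_0|$. By the normalization of $v_0$, it is positive when $|z_0|>1$. Choosing $\theta$ small in terms of $\eta$ therefore ensures $|z(x)|\le\bar\tau$ throughout the window.

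If $x_0\notin\Sigma$, note from (16) that the argument of $z(x)$ increases by $3\pi+O(\theta)$ over $t'\in[\frac12T_0,2T_0]$. Choose $T$ in this range with $x(t+T)\in\Sigma$. The left side of (15) is at least $-O(r)|x_0|^2$. The right side is at most $(O(\delta)-\sqrt\delta)|x_0|^2$, which is smaller.

If $x_0\in\Sigma$, put $\tau=z_0$. By (16) and the intermediate value theorem, $x_+=x(t+T)\in\Sigma$ for some $T=T_0+O(\theta)$. The arc over $[t,t+T]$ is within $O(\theta\tau)$ of $\tau w^0$, so it is $\tau$-close. Its penalty term vanishes, and $z(x_+-x_0)$ is real. Lemma 5 with $\bar w=w_\tau$ and Theorem 1 give

$$\int_t^{t+T}F\ge W(\tau)+\lambda(\tau)^\top(x_+-x_0)+cD.$$

By (8) and (11), $V(x_+)-V(x_0)=\lambda(\tau)^\top(x_+-x_0)+O(\delta)D$. This completes the proof of (15).

Iterating (15) from time $0$ produces times $t_k\to\infty$ with

$$\int_0^{t_k}\big(\alpha|u|^2-|y|^2\big)\ge\big[x^\top Px+\Psi(x)\big]_0^{t_k}.$$

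Given $t$, set the input to zero after time $t$. Then $x(t_k)\to0$, and (14) follows.

Thus $W\ge0$ implies $\gamma(r)^2\le\alpha$. This in turn implies $\Gamma(r,I)^2\le\alpha$, which implies $W\ge0$ by the form of (13). The three conditions are therefore equivalent. Taking $\alpha=\Gamma(r,I)^2$ proves everything except attainment.

If $\gamma(r)>\gamma_0$, then (4) keeps $\|u\|$ away from zero along a maximizing sequence of cycles. Along a subsequence, $T$ converges, $u$ converges weakly, and $x$ converges uniformly. The limit is a cycle, because $\varphi$ is affine in $u$ and $\mathcal U$ is closed and convex. Its output is nonzero and $\|u\|$ is weakly lower semicontinuous, so it is a maximizer. ∎

By (14), the available storage [2] is finite at the exact gain. Allowing an additive bias in Definition 1, as in [5], gives the same gain, since cycles still bound it from below. The decision variables in (13) are one period of the input and its length. The state enters only through the periodic response and the adjoint (9).

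**Theorem 3.** Suppose $G$ has a regular peak at $\omega_0=0$. For all small $r$, $\gamma(r)=\Gamma_{\rm eq}(r)$, and (14) holds with $\alpha=\gamma(r)^2$.

*Proof.* Take $\alpha=\Gamma_{\rm eq}(r)^2$. For $\tau\in z(\mathcal X)$, let $w_\tau$ minimize $F_\tau=F+\delta^2(z(x)-\tau)^2$ over equilibria in $\mathcal X\times\mathcal U$. The minimum is nonnegative, and for $\tau=0$ it is attained at the origin. Define $\lambda(\tau)=O(1)$ by

$$D_x\varphi(w_\tau)^\top\lambda(\tau)=\nabla_xF_\tau(w_\tau).$$

At $w_\tau$, the function $F_\tau-\lambda(\tau)^\top\varphi$ has zero $x$-gradient. Equilibria form a $\mathcal C^2$ graph over $u$, so its derivative in every admissible $u$-direction is nonnegative.

Put $\Delta w=w-w_\tau$ and $D=|\Delta w^\perp|^2+\delta^2z(\Delta x)^2$. Since $r|\Delta w|^2=O(\delta^2D)$, Taylor's theorem gives

$$F_\tau(w)-\lambda(\tau)^\top\varphi(w)\ge F_\tau(w_\tau)+cD\qquad\text{on }\mathcal X\times\mathcal U.\tag{17}$$

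Adding (17) for two minimizers, as in Theorem 1, gives $\sqrt D=O(\delta|\Delta\tau|)$ between them. By (6), both $\lambda(\tau)$ and $\chi(\tau)=x_\tau^\perp$ then satisfy the hypotheses of Lemma 4.

Along a trajectory, take $\tau=z(x)$. Since $Mk_0=0$,

$$\varphi(w)=\varphi(w)-\varphi(w_\tau)=M\Delta w^\perp+O(r|\Delta w|)=O(\sqrt D).$$

By (8) and (17), $\frac d{dt}V(x)=\lambda(\tau)^\top\varphi(w)+O(\delta)D\le F(w)$ almost everywhere. Integrating and cutting off the input as before gives (14). ∎

From here on, the original variables of (1) are used.

**Theorem 4.** Let $G\not\equiv0$ be a stable, strictly proper, real rational transfer matrix without a regular peak. There is a system (1), with $f$ cubic, $g$ constant, and $h$ linear, whose linearization has transfer matrix $G$ and for which:

1. for every $L>0$, $\Gamma(r,(0,L])\le\gamma_0$ for all small $r$;
2. $\gamma(r)>\gamma_0$ for every $r>0$.

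The nonlinearity will reward slow modulation of amplitudes, which inputs of bounded period cannot exploit.

*Proof.* Let $d=\gamma_0^2-\Lambda$. The function $\det(\gamma_0^2\mathbf I-G^*G)$ is rational in $\omega$, positive at infinity, has the same zeros as $d$, and is $O(d)$. So the zero set $\Omega\subset\mathbb R$ of $d$ is finite, and $d(\omega)\ge c\min(1,\operatorname{dist}(\omega,\Omega))^{2k}$ for some integer $k\ge3$.

Choose frequencies $\omega_1,\omega_2\ge0$ in $\Omega$ and unit top eigenvectors $v_1,v_2$ there, real at frequency zero, according to how regularity fails.

- *Tie.* Either $\omega_1\ne\omega_2$, or $\omega_1=\omega_2$ and $v_1\perp v_2$. Put $\mathcal D=d/dt$.
- *Flat peak.* The peak is unique and simple, and $\Lambda''$ vanishes there. Then $d=O(|\omega-\omega_1|^4)$. Put $(\omega_2,v_2)=(\omega_1,v_1)$ and $\mathcal D=-d^2/dt^2$.

Let $b_j$ be a stable scalar filter with complex coefficients and relative degree at least three. Require $b_j(i\omega_j)=1$ and zeros of order $k$ at $i\omega$ for all other $\omega\in\Omega$. With $y_1=G(i\omega_1)v_1$, define

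$$\zeta_j=b_j[v_j^*u],\qquad y=Gu+\operatorname{Re}\big(y_1\,b_1[\zeta_1\,\mathcal D|\zeta_2|^2]\big).$$

The first two derivatives of $\zeta_2$ are linear in the filter state. This cascade therefore has a real realization of the stated form, with $A$ Hurwitz.

Consider steady states, with $\langle\cdot\rangle$ the time average. Let $\tilde\zeta_1$ be obtained from $u$ by the Fourier multiplier $\overline{b_1(i\omega)}\,y_1^*G(i\omega)$, and let $E=\gamma_0^2\langle|u|^2\rangle-\langle|Gu|^2\rangle$. Parseval's identity gives $E\ge\sum d(\omega)|\hat u(\omega)|^2$ and

$$\langle|y|^2\rangle-\gamma_0^2\langle|u|^2\rangle=-E+2\big\langle\operatorname{Re}(\tilde\zeta_1^{\,*}\zeta_1)\,\mathcal D|\zeta_2|^2\big\rangle+\langle|y-Gu|^2\rangle.\tag{18}$$

For claim 1, let $u$ have period at most $L$, and let constants depend on $L$. All harmonics but at most one are at distance at least $\pi/L$ from $\omega_j$. At those harmonics, $(1+|\omega|)^6|b_j(i\omega)|^2=O(d(\omega))$. By the Cauchy-Schwarz inequality, each of $\zeta_1,\tilde\zeta_1,\zeta_2$ is thus a single exponential of size $O(r)$ plus a remainder of $\mathcal C^2$ norm $O(\sqrt E)$. The first two exponentials have the same frequency.

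Since $\sqrt E=O(r)$, the products $\tilde\zeta_1^{\,*}\zeta_1$ and $|\zeta_2|^2$ are constant up to $O(r\sqrt E)$ in $\mathcal C^2$. As $\mathcal D|\zeta_2|^2$ has mean zero, (18) equals $-E+O(r^2E)$, which is nonpositive for small $r$.

For claim 2, fix $r$, and let constants depend on it. Let $a_1=\rho(2+\cos)$ and $a_2=\rho(2+\sin)$, with $\rho>0$ so small that the inputs below are admissible. Let $\nu>0$ be small.

For a tie, take $u=\operatorname{Re}\sum_ja_j(\nu t)e^{i\omega_jt}v_j$. Each Fourier coefficient $\hat u$ is a top eigenvector at a peak within $\nu$ of its frequency. The smooth nonnegative function $\gamma_0^2|\hat u|^2-|G(i\omega)\hat u|^2$ vanishes at that peak, so $E=O(\nu^2)$.

For a flat peak, set $a_2=a_1$ instead and take $u=\operatorname{Re}(a_1(\nu t)e^{i\omega_1t}v_1)$. At each of the frequencies $\omega_1\pm\nu$, replace $v_1$ by its smooth continuation as a top eigenvector. Then $E=O(\nu^4)$.

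In both cases,

$$\zeta_j=e^{i\omega_jt}\big(c_ja_j(\nu t)+\nu e_j(\nu t)\big)+O(\nu^3)\quad\text{in }\mathcal C^2,$$

where $c_j>0$ and $e_j$ is a trigonometric polynomial of degree one with bounded coefficients. The signal $\tilde\zeta_1$ has the same form as $\zeta_1$. Hence the middle term of (18) is, respectively,

$$c\nu\langle a_1^2(a_2^2)'\rangle+O(\nu^2)\qquad\text{or}\qquad c\nu^2\langle((a_1^2)')^2\rangle+O(\nu^3).$$

Both averages are positive, the first being $8\rho^4$. So (18) is positive for small $\nu$. The zero-state response converges exponentially to the steady state, so $\gamma(r)>\gamma_0$. ∎

### D. Dependence on the Input Amplitude

Let $f,g,h\in\mathcal C^\infty$ and $\omega_0>0$. Let $\mathcal H_k$ be the Taylor part of degree $k$ in $(w,p)$ of

$$\mathcal H(w,p)=|h(x)|^2+2p^\top(f(x)+g(x)u).$$

Let $\varphi_2$ be the quadratic part of $f(x)+g(x)u$, and let $p^0=\operatorname{Re}(e^{2\pi is}p_0)$. Define

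$$\kappa=\max_{w_2}\int_0^1\big[\mathcal H_4(w^0,p^0)+\nabla_w\mathcal H_3(w^0,p^0)^\top w_2-\Pi(w_2)\big]ds,\tag{19}$$

where $w_2=(x_2,u_2)$ is $1$-periodic and satisfies $x_2'=T_0(Mw_2+\varphi_2(w^0))$.

This problem splits over harmonics. Its forcing and linear term contain only harmonics zero and two, where it is strictly concave, and the other harmonics can be set to zero. So $\kappa$ is obtained by linear algebra at the frequencies $0$, $\omega_0$, and $2\omega_0$. Adding an element of $\mathcal V$ to $u_2$ does not change the objective.

**Theorem 5.** Suppose $G$ has a regular peak at $\omega_0>0$.

1. If $\kappa<0$, then $\gamma(r)=\gamma_0$ for all small $r$.
2. If $\kappa\ge0$, then $\gamma(r)^2=\gamma_0^2+2\kappa r^2/|v_0|^2+o(r^2)$.
3. Let $\kappa>0$, $\mathcal U=[-1,1]$, and $v_0=1$, with $f,h$ odd and $g$ even. Then

$$\gamma(r)^2=\gamma_0^2+2\kappa r^2+\frac{12\kappa}5\Big(\frac{3\pi\kappa}{4\sqrt2\,\gamma_0^2}\Big)^{2/3}r^{10/3}+o(r^{10/3}).$$

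By Theorem 2 only cycles matter, so the Lyapunov-Schmidt reduction used for Hopf bifurcation [19] applies. The fractional power comes from clipping the peaks of the input.

*Proof.* The implicit function theorem makes the periodic response smooth in $(u,T)\in L^2\times\mathbb R$ near $(0,T_0)$, since the dynamics are affine in $u$. For $u=a(u^0+v)$ with $v\perp\mathcal V$, the function

$$Y(a,v,T)=a^{-2}\big(\|y\|^2-\gamma_0^2\|u\|^2\big)$$

extends smoothly to $a=0$, where it equals $-\int Q$ on the linear cycle. Thus $Y(0,0,T_0)=0$, and nearby $Y(0,v,T)\le-c(\|v\|^2+|T-T_0|^2)$ by (7). So $Y(a,\cdot,\cdot)$ has a unique local maximizer $(v_a,T_a)$, smooth in $a$. As $(a,v,T)\to(0,0,T_0)$,

$$Y=Y_*(a)-(1+o(1))\,\mathcal B(v-v_a,T-T_a),\tag{20}$$

where $Y_*(a)$ is the maximum and $\mathcal B$ is a fixed coercive quadratic form. A half-period shift reverses the sign of $u^0$, so $Y_*$ and $T_a$ are even in $a$. In particular $T_a=T_0+O(a^2)$. By (20), the $a^2$ coefficient of $Y_*$ is therefore the maximum over $u_2\perp\mathcal V$ of the $a^2$ coefficient of $Y(a,au_2,T_0)$.

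For that input, $w=aw^0+a^2w_2+O(a^3)$ with $w_2$ as in (19), and

$$a^2Y=\int\big[\mathcal H(w,ap^0)-\gamma_0^2|u|^2-2a\,p^{0\top}x'/T_0\big].$$

By (5), the quadratic part of this functional has a critical point at $w=aw^0$ with value zero, so it equals $-\int\Pi(w-aw^0)$. Also $\int\mathcal H_3(w^0,p^0)=0$. The $a^4$ coefficient is therefore the objective of (19), and

$$Y_*(a)=\kappa a^2+O(a^4).$$

Now consider an admissible cycle with $T\in I$, $u\ne0$, and $\|y\|\ge\gamma_0\|u\|$. In the variables of (2), $\int F\le0$ for $\alpha=\gamma_0^2$, so $\|w^\perp\|=O(\sqrt r\|w\|)$. By Lemma 3, after a time shift, $u=a(u^0+v)$ with $a>0$ and $\|v\|+|T-T_0|=O(\sqrt r)$. As in Case 2 of Theorem 2, admissibility forces $a\le r(1+o(1))$. Moreover,

$$\frac{\|y\|^2}{\|u\|^2}-\gamma_0^2=\frac{Y}{|v_0|^2/2+\|v\|^2},\qquad Y\le\kappa a^2+O(a^4).\tag{21}$$

If $\kappa<0$, no such cycle exists, which proves claim 1. If $\kappa\ge0$, (21) is the upper bound in claim 2. For the lower bound, use $au^0+a^2u_2$ with a trigonometric polynomial $u_2$ that maximizes (19). This input is admissible for some $a=r-O(r^2)$.

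For claim 3, oddness makes $Y$ even in $a$, so $v_a=O(a^2)$. Write $a=r(1+\varepsilon)$. If $\varepsilon\le0$, the excess in (21) is at most $2\kappa r^2+O(r^4)$. Otherwise $\varepsilon=o(1)$. Let $Z=\{s:|\cos2\pi s|>1/(1+\varepsilon)\}$. Admissibility and the expansion $\cos t=1-t^2/2+O(t^4)$ give

$$\|v\mathbf 1_Z\|^2\ge\int_Z\Big(|\cos2\pi s|-\frac1{1+\varepsilon}\Big)^2ds=(k_*+o(1))\,\varepsilon^{5/2},\qquad k_*=\frac{16\sqrt2}{15\pi}.\tag{22}$$

Since $G$ is strictly proper, $\mathcal B(\tilde v,\tilde T)$ is $\gamma_0^2\|\tilde v\|^2$ plus a compact form. The norm of a compact operator, restricted to functions supported in $Z$, tends to zero with the measure of $Z$. Let $\hat v$ be the projection of $\tilde v\mathbf 1_Z$ onto $\mathcal V^\perp$. Then

$$0\le\mathcal B(\tilde v-\hat v,\tilde T)=\mathcal B(\tilde v,\tilde T)-\gamma_0^2\|\tilde v\mathbf 1_Z\|^2+o(1)\big(\|\tilde v\|^2+\tilde T^2\big).$$

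By coercivity, $\mathcal B(\tilde v,\tilde T)\ge(\gamma_0^2-o(1))\|\tilde v\mathbf 1_Z\|^2$. Apply this to $\tilde v=v-v_a=v+O(r^2)$. By (20) and (22), the excess in (21) is at most

$$2\kappa r^2+(4\kappa+o(1))r^2\varepsilon-(2\gamma_0^2k_*+o(1))\varepsilon^{5/2}+o(r^{10/3}).\tag{23}$$

To leading order, the maximum is at $\varepsilon^{3/2}=4\kappa r^2/(5\gamma_0^2k_*)$, and its value gives the stated expansion as an upper bound.

For the lower bound, take this $\varepsilon$ and $T=T_0$, and clip $r(1+\varepsilon)\cos2\pi s$ to $[-r,r]$. The removed part has $L^1$ norm $O(r\varepsilon^{3/2})=O(r^3)$. Hence $a=r(1+\varepsilon)+O(r^3)$. Up to $O(r^2)$ in $L^2$, $v$ is supported in $Z$ and attains equality in (22). So $\mathcal B=(\gamma_0^2k_*+o(1))\varepsilon^{5/2}$, and (23) is attained. ∎

In the setting of claim 3, a pure sinusoid has $a\le r$ and misses the $r^{10/3}$ term. Higher harmonics in the input are therefore needed for the equality in Theorem 2.

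## IV. NUMERICAL EXAMPLE

Consider the single-input, single-output system

$$\dot x=Ax+B(u+\psi(y)),\qquad y=Cx,\qquad|u|\le r,$$

where $\psi(y)=by^3+O(y^5)$ is smooth and odd. Here $\mathcal H_3=0$, $\varphi_2=0$, and $\mathcal H_4=2b\,(B^\top p)(Cx)^3$. By (5), $B^\top p^0=\gamma_0^2\cos2\pi s$, so

$$\kappa=\tfrac34\,b\,\gamma_0^4\operatorname{Re}G(i\omega_0).\tag{24}$$

The values below are evaluated in closed form.

### A. Pendulum

Consider the pendulum of [5], $\dot x_1=x_2$, $\dot x_2=-\sin x_1-x_2+u$. For the velocity output used there, mechanical energy is a storage function, and it gives $\gamma(r)=\gamma_0=1$.

Take instead the angle output $y=x_1$. Then $\Lambda(\omega)=1/(1-\omega^2+\omega^4)$, which has a regular peak at $\omega_0=1/\sqrt2$ with $\gamma_0^2=4/3$. Since $\operatorname{Re}G(i\omega_0)=2/3$ and $b=1/6$, (24) gives $\kappa=4/27$. For small $r$, a periodic input attains the gain, and

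$$\gamma(r)^2=\frac43+\frac8{27}r^2+\frac{16}{45}\Big(\frac{\pi}{12\sqrt2}\Big)^{2/3}r^{10/3}+o(r^{10/3}).$$

The last coefficient is about $0.1155$. If $\sin x_1$ is replaced by the hardening spring $x_1+x_1^3/6$, then $\kappa=-4/27$, and $\gamma(r)=2/\sqrt3$ exactly for all small $r$.

### B. Oscillator Chain with Cubic Feedback

Let $G(i\omega)=(1-\omega^2+i\omega)^{-N}$ and $\psi(y)=y^3$, a system with $2N$ states. The peak is regular, $\gamma_0^2=(4/3)^N$, and

$$\kappa=\tfrac34\,(4/3)^{5N/2}\cos(N\arctan\sqrt2).$$

For $N=10$, the cosine is $-241/243$. This 20-state system, whose state space is far too large to triangulate in practice, has gain exactly $(4/3)^5\approx4.214$ for all sufficiently small $r$.

## V. DISCUSSION

This work showed that the small-signal $\mathcal L_2$-gain of a nonlinear system is the peak of its periodic response whenever the linearization has a regular peak, and that no other linearization guarantees this for a bounded range of periods. The gain is then characterized without conservatism by convex problems over one period of the input, indexed by a single amplitude.

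The main limitation is that the thresholds $\eta$ and $r_0$ were not estimated numerically. They depend on the curvature of the peak, its separation from competing peaks, and the size of the nonlinearity. At a prescribed amplitude, cycles always give valid lower bounds, while a certified upper bound still requires a method such as those of [5], [6]. A computable value of $r_0$, and a description of the worst-case inputs when peaks are tied, remain open.

## REFERENCES

[1] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

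[4] R. Lavaei and L. J. Bridgeman, "Iterative, small-signal $\mathcal L_2$ stability analysis of nonlinear constrained systems," arXiv:2309.00517, 2023.

[5] A. K. Strong, R. Lavaei, and L. J. Bridgeman, "Improved small-signal $\mathcal L_2$-gain analysis for nonlinear systems," arXiv:2309.08034, 2023.

[6] A. K. Strong and L. J. Bridgeman, "Local dissipativity analysis of nonlinear systems," arXiv:2511.20838, 2025.

[7] A. Pavlov, N. van de Wouw, and H. Nijmeijer, "Frequency response functions for nonlinear convergent systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[8] A. Moreschini and M. Scandella, "Frequency response of nonlinear systems: Notions, analysis, and graphical representation," arXiv:2604.13842, 2026.

[9] J. P. J. Krebbekx, R. Tóth, A. Das, and T. Chaffey, "Amplitude-dependent Bode diagrams via scaled relative graphs," arXiv:2603.09382, 2026.

[10] J. P. J. Krebbekx, R. Tóth, and A. Das, "Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma," arXiv:2611.39593, 2026.

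[11] Z. Artstein and I. Bright, "Periodic optimization suffices for infinite horizon planar optimal control," *SIAM J. Control Optim.*, vol. 48, 2010.

[12] I. Bright, "Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets," arXiv:1311.0328, 2013.

[13] A. Leizarowitz and V. J. Mizel, "One dimensional infinite-horizon variational problems arising in continuum mechanics," *Arch. Ration. Mech. Anal.*, vol. 106, 1989.

[14] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[15] F. Colonius, "Optimal periodic control: A scenario for local properness," *SIAM J. Control Optim.*, vol. 26, 1988.

[16] F. Colonius and W. Kliemann, "Infinite time optimal control and periodicity," *Appl. Math. Optim.*, vol. 20, 1989.

[17] A. Rantzer, "On the Kalman-Yakubovich-Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

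[18] D. P. Bertsekas, "Convexification procedures and decomposition methods for nonconvex optimization problems," *J. Optim. Theory Appl.*, vol. 29, 1979.

[19] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I. Springer, 1985.
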